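# Sharp thresholds for single-spike sparse PCA with an arbitrary loading profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a principal component can be recovered when the magnitudes of its loadings form an arbitrary sequence. The setting is the Gaussian model with one bounded spike, known noise level, and polynomially related dimension and sample size, at a polynomial distance below the threshold of classical PCA. We attach to the magnitudes an explicit function $\Gamma$ of the explained variance. A tuning-free iterative thresholding algorithm, running in nearly linear time, raises the explained variance from about $n^{-1/2}$ for as long as $\Gamma\ge1+\varepsilon$. Conversely, no polynomial-time estimator passes a level above $n^{-1/2+\varepsilon}$ at which $\Gamma\le1-\varepsilon$. This converse assumes that half of the loadings vanish, and rests on a planted clique hypothesis implied by the partite hypergraph conjecture of Brennan and Bresler. For spikes polynomially larger than $n^{-1/2}$, we also determine the limit for unrestricted estimators, with sharp constant and without any hypothesis.

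## 1. Introduction

In data with many features, a principal component is often carried by a small fraction of them, and these rarely contribute equally. Strong features can be found by their variances. They give a rough estimate of the underlying factor, against which weaker features become visible, and the weaker features in turn improve the estimate. Iterative thresholding [22] exploits this cascade. Our aim is to find where the cascade stops, and whether another method could go further.

We observe the $n\times p$ matrix
$$X=ga'+Z,\qquad a=\lambda q,\quad \|q\|=1,\tag{1.1}$$
where $g\in\mathbb R^n$ and $Z$ have independent standard normal entries. The rows have covariance $\Sigma=I+\lambda^2qq'$. Classical PCA fails when $n\lambda^4$ is small compared with $p$ [20, 25].

Most of the theory for this model concerns the worst case in a sparsity class. Rates of convergence were obtained in [4, 10, 22]. Efficient procedures need about $k^2$ observations for $k$ loadings of equal size [13, 20], and planted clique reductions indicate that this order is necessary [3, 6, 8, 17]. Unequal loadings can be much easier. Let $E_k$ be the sum of the $k$ largest squared loadings. Xu, Wang and Eldar [27] gave an efficient method that succeeds when $n\ge C\max_k k\log p/E_k^2$, with $k$ ranging up to the support size. Their constant is unspecified and the condition is only sufficient.

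Exact constants are available in other settings. When $p$ is proportional to $n$, message passing has an exactly computable error [21], which is optimal among first order methods [11]. For equal magnitudes, related models have an all-or-nothing statistical transition [2, 24].

This paper makes three contributions, for a bounded spike with $n\lambda^4\le p^{1-\delta}$ and $\log p\asymp\log n$.

1. We construct a variant of iterative thresholding that knows nothing about the loadings, and that advances as long as an explicit function $\Gamma$ stays above $1$ (Theorem 3.2).
2. We show that no polynomial-time estimator passes a level where $\Gamma$ is below $1$, even if it knows all the magnitudes (Theorem 4.1). This is conditional on a planted clique hypothesis. It needs half of the loadings to vanish and the level to exceed $n^{-1/2+\varepsilon}$. Under these conditions the cascade is optimal for each profile separately, including the constant.
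3. When $n\lambda^4\ge n^\delta$, we determine what is possible with unlimited computation (Theorem 3.3). For some power laws the two limits agree, and the algorithm is then optimal unconditionally.

Sections 2 and 3 describe the algorithm and its statistical properties. Section 4 treats computation, and Section 5 contains the proofs. All results are asymptotic, and we make no claim about several spikes.

## 2. Methodology

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and use subscripts for subvectors and submatrices. In particular, $Z_\nu$ is a column of $Z$. Positive constants $c,C$ may change between occurrences and may depend on the fixed parameters of a statement. The notation $u\sim v$ means $u/v\to1$, and "w.h.p." means with probability tending to one.

### 2.2. Framing the problem: one profile at a time

The *profile* of $a$ is the sequence $b_1\ge\dots\ge b_p$ of its ordered absolute entries. It may change arbitrarily with $n$. The *energy* of a set $H$ of features is $E(H)=\|a_H\|^2$, and $E_k=\sum_{\nu\le k}b_\nu^2$. Let $\mathcal O(b)$ be the set of all vectors with profile $b$. Sparsity classes such as weak-$\ell_r$ balls are unions of these sets.

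For a unit vector $u$, its *explained variance* is
$$V(u)=u'\Sigma u-1=(a'u)^2 .$$
The subspace loss of [22] is then $L(q,u)=\|qq'-uu'\|^2=1-V(u)/\lambda^2$.

For a level $x>0$ of explained variance, put
$$\gamma(x)=\frac{nx}{1+x},\qquad M(x)=\frac{nx^2}{1+x}.$$
Regressing the features on a score that explains variance $x$ shows each loading with noise variance $1/\gamma(x)$. The number $M(x)$ is the order of the largest dimension in which ordinary PCA finds a spike of size $x$.

### 2.3. Iterative thresholding with a look-ahead step

Let $\ell=(\log p)^{1/10}$ and $T=\lceil\log^2p\rceil$. Set aside $T+1$ blocks of $\lfloor n/\log^3p\rfloor$ rows, with sample covariances $S_0,\dots,S_T$. Set aside one further block of $\lfloor n/\ell\rfloor$ rows, with sample covariance $S^\circ$. The remaining $(1-o(1))n$ rows form the main block $X^\bullet$. Define
$$f_\tau(y)=\operatorname{sgn}(y)\big[\exp\{(y^2\wedge\tau^2)/4\}-1\big].$$

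**Algorithm 1.** Let $H_1$ consist of the index of the largest diagonal entry of $S_0$. For $t=1,\dots,T$, do the following.

1. *Reduced PCA.* Let $1+x_t$ and $v_t$ be the leading eigenvalue and unit eigenvector of $S^\circ_{H_tH_t}$, with $v_t$ padded by zeros. If $t>1$ and $x_t<(1+1/\ell)x_{t-1}$, return $\hat q=v_t$.
2. *Multiplication.* Set $u_t=X^\bullet v_t/\|X^\bullet v_t\|$, and $y_\nu=u_t'X^\bullet_\nu$ for $\nu\notin H_t$.
3. *Look-ahead.* With $\tau^2=2\log(p/M(x_t))$, set $w_\nu=f_\tau(y_\nu)$ off $H_t$ and $w_\nu=0$ on $H_t$. Compute $y^+=(S_t-I)w$.
4. *Thresholding.* Let $j=\lceil M(x_t)/\ell^8\rceil$. Among the features outside $H_t$, take the $j$ with largest $|y_\nu|$ and the $j$ with largest $|y^+_\nu|$. Add them to $H_t$ to obtain $H_{t+1}$.

If a step is undefined or the loop ends, return the current $v_t$.

The vector $y$ finds loadings that stand out individually. The look-ahead handles a large group of loadings of which none stands out. The weights $w$ are still correlated with such a group, and a second multiplication exposes its members.

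*Bibliographical note.* The initial step comes from [20], and the alternation of multiplication and thresholding from [22, 28]. Reduced PCA on a growing support is used in [27]. The look-ahead is related to higher criticism [15], and to the screening followed by PCA that Azar and Nadler [1] apply to partly labeled data.

## 3. Statistical properties

### 3.1. A special case

The theory in [22] covers loadings that decay like $k^{-1/r}$ with $r<2$. For the slower decay $2<r<4$, the loss has a nontrivial limit, and we can find it exactly.

**Theorem 3.1.** *Fix $\lambda>0$, $r\in(2,4)$ and $\delta>0$. Let $b_k$ be proportional to $k^{-1/r}$ for $k\le d$, and zero for $k>d$. Suppose that $n^{1+\delta}\le p\le n^{1/\delta}$ and $n/\{d\log(p/n)\}\to\bar n\in(0,\infty)$. Let $z_*$ be the minimum of $1$ and the positive root of*
$$\bar n(1-2/r)\lambda^4z^{1-4/r}=2(1+\lambda^2z^{1-2/r}).$$
*Then the risk $\mathbb EL(q,\hat q)$ of Algorithm 1, and the minimax risk over $\mathcal O(b)$ among all estimators, both converge to $1-z_*^{1-2/r}$.*

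### 3.2. Assumptions

The general results use the following growth condition.

**Condition G.** For a fixed $\delta\in(0,1)$,
$$n^\delta\le p\le n^{1/\delta},\qquad \lambda\le1/\delta,\qquad n\lambda^4\le p^{1-\delta}.$$

It includes a fixed spike with $n^{1+\delta}\le p\le n^{1/\delta}$, after a change of $\delta$. It says nothing about the shape of the profile.

### 3.3. Key quantities

For $0<M<p$ and $1\le k\le p$, let $\Lambda=\log(p/M)$ and $\kappa=\max\{\log(k/M),0\}$. Define
$$\rho(M,k)=\begin{cases}2(\sqrt\Lambda-\sqrt\kappa)^2,&\kappa\le\Lambda/4,\\ \max\{\Lambda-2\kappa,\,1\},&\kappa>\Lambda/4.\end{cases}\tag{3.1}$$
This is the Ingster–Donoho–Jin boundary [15, 18] for the squared mean at which $k/M$ signals among $p/M$ normal observations become detectable. A similar rescaling occurs in classification [19]. Here it will describe a computational limit. The central quantity is
$$\Gamma(x)=\max_{k:\,E_k>x}\ \frac{\gamma(x)\,b_k^2}{\rho(M(x),k)},\qquad 0<x<\lambda^2,\tag{3.2}$$
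with $\Gamma(x)=0$ for $x\ge\lambda^2$.

For the statistical limit, let $\psi(x)=\{x-\log(1+x)\}/2$ and $\Lambda_*=\log\{p/(n\lambda^4)\}$. For $\alpha>0$, let $k_\alpha$ be any maximizer of
$$F_\alpha(k)=n\psi(E_k)-\alpha k\Lambda_*,\qquad 0\le k\le p.\tag{3.3}$$

### 3.4. Main results

Throughout, $\varepsilon\in(0,1/2]$ is fixed and $x_0=n^{-1/2}(\log p)^{-4}$.

**Theorem 3.2.** *Assume Condition G. Let $x^*=x^*(n)\ge x_0$, and suppose that $\Gamma\ge1+\varepsilon$ on $[x_0,x^*]$. Then, uniformly over $a\in\mathcal O(b)$, Algorithm 1 satisfies $V(\hat q)\ge(1-\varepsilon)x^*$ w.h.p.*

**Theorem 3.3.** *Assume Condition G and $n\lambda^4\ge n^\delta$. Let $S=X'X/n$.*

1. *The maximizer $\hat u$ of $u'Su$ over unit vectors with at most $k_{1+\varepsilon}\vee1$ nonzero entries satisfies $V(\hat u)\ge E_{k_{1+\varepsilon}}-o(\lambda^2)$ w.h.p.*
2. *If $a$ is uniform on $\mathcal O(b)$, every estimator $\tilde q$ satisfies $\mathbb EV(\tilde q)\le E_{k_{1-\varepsilon}}+o(\lambda^2)$.*

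To compare the two results, note that $n\psi'=\gamma/2$. So $F_1$ increases roughly when $\gamma(E_k)b_k^2>2\Lambda_*$. When $E_k\asymp\lambda^2$, this is essentially the condition $\Gamma>1$. In that range, exhaustive search reaches the global maximum of $F_1$, while the cascade climbs to the nearest local one. At polynomially lower levels the look-ahead can cross some valleys, and (3.1) specifies which.

## 4. Computational complexity

### 4.1. Cost of the algorithm

Steps 2–4 take $O(np)$ operations. By (5.5) below, $O(\log p)$ power iterations with $S^\circ_{HH}-I$ from a random start compute the eigenpair to the accuracy used in the proof. With this implementation, the guarantee of Theorem 3.2 costs $O(np\log^3p)$ operations.

### 4.2. A lower bound for all efficient estimators

A polynomial-time procedure may be randomized, and may use advice of polynomial length, such as the profile. As in [8], we count real arithmetic and Gaussian sampling as elementary operations.

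Consider a bipartite graph in which each side is divided into known parts. Under the null hypothesis, the edges are independent fair coin flips. Under the alternative, one vertex is also chosen uniformly from each part, and all chosen vertices on opposite sides are joined.

**Hypothesis PC.** Suppose that, for some fixed $c>0$, there are at most $n^{1/c}$ vertices and the reciprocals of the part sizes sum to at most $n^{-c}$. Then any polynomial-time test whose type I error decays faster than every power of $n$ has power tending to zero.

For $K$ equal parts and $N$ vertices the sum is $K^2/N$, so this is the familiar square-root condition. We need unequal parts, and we do not derive that case from the ordinary planted clique conjecture. It does follow from the partite hypergraph conjecture of Brennan and Bresler [7, Conjecture 2.3], which we take in the following nonuniform form. Fix the order of a random uniform hypergraph of density $1/2$ on $N$ vertices. Plant a clique with one uniformly chosen vertex in each of $K=o(\sqrt N)$ known equal parts. Then every polynomial-time test for the clique has vanishing advantage.

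**Lemma 4.1.** *The partite hypergraph conjecture implies Hypothesis PC.*

**Theorem 4.1.** *Assume Condition G, Hypothesis PC, and $b_k=0$ for $k>p/2$. Suppose that $\Gamma(x)\le1-\varepsilon$ at some $x=x(n)\ge n^{-1/2+\varepsilon}$. If $a$ is uniform on $\mathcal O(b)$, then every polynomial-time estimator $\tilde q$ satisfies $V(\tilde q)\le(1+\varepsilon)x$ w.h.p.*

Theorems 3.2 and 4.1 place the limit of efficient estimation at the first level where $\Gamma$ falls below $1$. They leave undecided the case where $\Gamma$ only reaches $1+o(1)$. They also leave undecided the case where it falls below $1$ only in the starting window $x=n^{-1/2+o(1)}$. In that window, known algorithms gain constant factors by raising the degree of their running time [14].

### 4.3. An example with a gap

Fix $\lambda>0$, $r\in(2,4)$ and $0<\beta_1<\beta_2<(1+\beta_1)/2$, and put $d_i=\lfloor p^{\beta_i}\rfloor$. Let $b_k$ be proportional to $(k\wedge d_1)^{-1/r}$ for $k\le d_2$, and zero otherwise. This is a power law followed by a plateau. With $\rho_0=\lim\rho(d_1,d_2)/\log p$, define
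$$n_{\rm c}=2\Big(1-\frac2r\Big)(1-\beta_1)\Big(\frac{\rho_0}{2-2\beta_1}\Big)^{2-r/2}\,\frac{d_2^2\log p}{\lambda^4d_1},\qquad n_{\rm s}=\frac{d_2\log(p/d_2)}{\psi(\lambda^2)}.$$

**Corollary 4.1.** *Let $a$ be uniform on $\mathcal O(b)$, and fix $t>0$.*

1. *If $n\sim tn_{\rm c}$ with $t>1$, the risk of Algorithm 1 tends to $0$. If instead $t<1$ and Hypothesis PC holds, the risk of every polynomial-time estimator tends to $1$.*
2. *If $n\sim tn_{\rm s}$, the smallest risk among all estimators tends to $0$ for $t>1$ and to $1$ for $t<1$.*

## 5. Proof

### 5.1. Main ideas and preliminaries

Both sides of the computational threshold depend on one sum over the undiscovered loadings. If it exceeds $\sqrt{pM}$ by a power of $p$, the look-ahead succeeds. If it falls short by a power of $p$, each undiscovered loading can be hidden among null features that look the same to the current score. Locating the loadings then solves a planted clique problem.

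Fix $x<\lambda^2$. Write $M=M(x)$, $\gamma=\gamma(x)$, $\rho=\rho(M,k)$ and $\tau^2=2\Lambda$. Condition G gives $\Lambda\ge\delta\log p$, and $\rho\le\tau^2$. Define
$$R(\mu)=\max_{0\le t\le\tau}\{t^2/4-(t-\mu)_+^2/2\},\qquad\mu\ge0 .$$
Then $R(0)=0$, $R'(\mu)=\min(\mu,\tau-\mu)$ on $[0,\tau]$, and $R$ is constant afterwards. Hence $R(\mu)\le(\mu^2\wedge\Lambda)/2$, and
$$R(\mu+d)\ge R(\mu)+d^2/4\ \ (0\le d\le\tau-\mu),\qquad R(\sqrt\rho)=\Lambda/2-\kappa\ \ (\rho>1).\tag{5.1}$$
Since $\gamma^2\le nM$, we have
$$\gamma\lambda^2\le p^{-\delta/2}\sqrt{pM}.\tag{5.2}$$
If $\gamma b_k^2\ge\rho$, then $k\le\gamma\lambda^2$ because $\rho\ge1$. Inserting (5.2) into (3.1) gives
$$\gamma b_k^2\ge\rho\quad\Longrightarrow\quad\rho\ge(\delta/2)\log p.\tag{5.3}$$

We often use the following fact [12]. With probability at least $1-2e^{-t^2/2}$, an $m\times d$ standard Gaussian matrix $W$ satisfies
$$\big|\,\|Wv\|-\sqrt m\,\big|\le\sqrt d+t\quad\text{for all unit vectors }v.\tag{5.4}$$

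### 5.2. Proof of Theorem 3.2

The algorithm is equivariant under signed permutations, so we take $a_\nu=b_\nu$. We choose the sign of $v_t$ so that $a'v_t\ge0$. In this subsection, $g$ and $Z$ refer to the main block.

**Lemma 5.1.** *W.h.p., uniformly over the iterations reached, $H=H_t$, $x=x_t$, $M=M(x)$ and $s=g'u_t$ satisfy*
$$M\ge c\log^{10}p,\qquad |H|\le C\ell^{-7}M,\qquad x\sim E(H)\sim V(v_t),\qquad s\sim\sqrt{\gamma(x)}.$$

*Proof.* By $\Gamma(x_0)\ge1$ and (5.3), we have $b_1^2\ge cn^{-1/2}\log^5p$. The diagonal entries of $S_0$ have errors $O(n^{-1/2}\log^2p)$ w.h.p. Thus $E(H_t)\ge E(H_1)\ge cn^{-1/2}\log^5p$.

A column of the block defining $S^\circ$ is not used before it is selected. Its noise columns, listed in order of selection, are therefore independent standard normal vectors, independent of its factor. Apply (5.4) to every initial segment of this list, together with the factor. W.h.p., whenever $|H|\le n/\ell$,
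$$\|S^\circ_{HH}-I-a_Ha_H'\|\le C\sqrt{\ell(|H|+\log p)/n}.$$

We now use induction on $t$. Before the algorithm stops, $M(x_i)$ grows by a factor of at least $1+1/\ell$ per iteration. Summing the numbers of added features, and using $x_{t-1}\le2E(H_t)$, gives $|H|\le C\ell^{-7}M(E(H))$. Hence
$$\|S^\circ_{HH}-I-a_Ha_H'\|\le C\ell^{-3}E(H).\tag{5.5}$$
The Weyl and Davis–Kahan inequalities give $x\sim E(H)$ and $\|v_t-a_H/\|a_H\|\|\le C\ell^{-3}$. This closes the induction and proves all claims except the last.

Let $J$ consist of the first $K=\lceil nx/\ell\rceil\wedge p$ features, and write $v=v_t$. Off $J$ we have $b_\nu^2\le\lambda^2\ell/(nx)$. So $E(H\setminus J)\le C\ell^{-6}x$, and $\|v_{J^c}\|\le C\ell^{-3}$. By (5.4), applied for all $K$ simultaneously, the Gram matrix of $[g,Z_J]$ divided by its number of rows is within $o(\sqrt x)$ of the identity. Also, w.h.p., $\max_\nu|g'Z_\nu|\le C\sqrt{n\log p}$, and $\|Z_B\|^2\le C(n+|B|\log p)$ for all sets $B$. Since $|H|\log p\le C\ell^3nx^2$,
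$$|g'Zv_{J^c}|\le Cnx\ell^{-3/2},\qquad\|Zv_{J^c}\|^2\le Cn\ell^{-3}.$$
It follows that $g'X^\bullet v\sim n\sqrt x$ and $\|X^\bullet v\|^2\sim n(1+x)$. ∎

To keep the constant, the main block has to be reused in every iteration. We handle the resulting dependence by Gaussian conditioning, as in [5].

**Lemma 5.2.** *There are independent vectors $\xi_1,\dots,\xi_p$ with law $N(0,I_T)$, and random unit vectors $e_t\in\mathbb R^T$, such that at iteration $t$*
$$y_\nu=sb_\nu+\xi_\nu'e_t\qquad(\nu\notin H_t).$$

*Proof.* Orthonormalize $u_1,u_2,\dots$ to obtain $o_1,o_2,\dots$, taking an arbitrary new direction in degenerate cases. Set $\xi_{\nu t}=Z_\nu'o_t$ if $\nu\notin H_t$, and use fresh normal variables for all other entries.

Condition on $g$, the other blocks, the columns $Z_{H_t}$, and the entries $\xi_{\nu i}$ with $i<t$. These determine $H_t$ and $o_t$. By induction, the projections of the columns $Z_\nu$, $\nu\notin H_t$, onto the orthogonal complement of $o_1,\dots,o_{t-1}$ remain independent and standard normal. Thus $(\xi_{\nu t})_\nu$ is conditionally standard normal. Take $e_t$ to be the coordinate vector of $u_t$ in the basis $(o_i)$. ∎

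Because $T$ is small, we can afford bounds that are uniform in $e_t$. Put $Q=\log^4p$ and $\mu_\nu=sb_\nu$. Let $\phi_\nu$ be any one of
$$1\wedge(|\xi_\nu'e|-z+1)_+,\qquad\mu_\nu f_\tau(\mu_\nu+\xi_\nu'e),\qquad f_\tau(\mu_\nu+\xi_\nu'e)^2 .$$
W.h.p. $\max_\nu\|\xi_\nu\|\le\log^2p$, and
$$\Big|\sum_{\nu\in I}(\phi_\nu-\mathbb E\phi_\nu)\Big|\le\Big(Q\sum_{\nu\in I}\mathbb E\phi_\nu^2\Big)^{1/2}+Q\max_{\nu\in I}\|\phi_\nu\|_\infty+1\tag{5.6}$$
for all intervals $I$ of indices, all unit vectors $e$, all $0\le s\le2\sqrt n$, and all $1\le\tau,z\le3\sqrt{\log p}$. Indeed, Bernstein's inequality bounds the failure probability for fixed parameters by $2e^{-cQ}$. The Lipschitz constants in the parameters are polynomial in $p$, so a net of $\exp(C\log^3p)$ points suffices. The first choice of $\phi_\nu$ gives
$$\#\{\nu\in I:|\xi_\nu'e|\ge z\}\le4|I|e^{-(z-1)^2/2}+3Q.\tag{5.7}$$
Finally, $w$ is independent of $S_t$. So w.h.p., in every iteration,
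$$\|y^+-(a'w)a\|_\infty\le C\|w\|n^{-1/2}\log^2p.\tag{5.8}$$

**Proposition 5.1.** *Let $\eta=\varepsilon/20$. On the events above, for large $n$, if $\Gamma((1+4\eta)x_t)\ge1+\varepsilon$, then $E(H_{t+1})\ge E(H_t)+\eta x_t/2$.*

*Proof.* We drop the index $t$ and write $f=f_\tau$. Let $I=\{\nu:\mu_\nu\ge(1+\eta)\tau\}$ and $U=I\setminus H$. Note that $|I|\le s^2E(I)/\tau^2$. Note also that any $j/2$ features with $\mu_\nu\ge c\tau$ have energy at least $c\ell^2x$, which exceeds $x$.

*Case 1: $E(U)\ge\eta x$.* Let $B=\{\nu\notin H:|y_\nu|>(1+\eta/2)\tau\}$. A member of $B$ with $\mu_\nu<\eta\tau/4$ has noise larger than $(1+\eta/4)\tau$. By (5.7), there are at most $Mp^{-c}+3Q\le j/2$ such members. So if $|B|\ge j$, step 4 adds at least $j/2$ features with $\mu_\nu\ge\eta\tau/4$, and we are done.

If $|B|<j$, all of $B$ is added. A member of $U\setminus B$ has noise of magnitude at least $\eta\tau/2$, and has $\mu_\nu\le2\log^2p$. By (5.7),
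$$E(U\setminus B)\le4s^{-2}\log^4p\,\big(|I|p^{-c}+3Q\big)=o\big(x+E(U)\big).$$
Here we used $s^2x\sim M\ge c\log^{10}p$. Thus $E(B)\ge\eta x/2$.

*Case 2: $E(U)<\eta x$.* Now $E(H\cup I)\le2x$ and $|I|\le M$. Let $k$ attain the maximum in $\Gamma((1+4\eta)x)$, and put $\rho=\rho(M,k)$. Changing $M$ by a bounded factor changes $\rho$ by $O(\sqrt{\log p})$. Together with (5.3) and $(1+4\eta)^3<1+\varepsilon$, this gives
$$\rho\ge c\log p,\qquad\mu_k\ge(1+4\eta)\sqrt\rho .$$
Since $E_k>(1+4\eta)x>E(H\cup I)$, we have $k\notin I$. Hence $(1+2\eta)\sqrt\rho\le\tau$, and (5.1) yields
$$\Lambda/2\ge R(\mu_k)\ge\Lambda/2-\kappa+\eta^2\rho.\tag{5.9}$$
In particular $\kappa\ge c\log p$, so $k\ge Mp^c$.

Let $\zeta$ be standard normal, with density $\varphi$. Put
$$D=\sum_{\nu\notin I}\mu_\nu\,\mathbb Ef(\mu_\nu+\zeta),\qquad \bar f=\sqrt{p/M}\ge\|f\|_\infty .$$
The function $\mu\mapsto\mathbb Ef(\mu+\zeta)$ is increasing and vanishes at $0$. Considering the event that $\mu+\zeta$ exceeds the maximizer in the definition of $R$ gives $\mathbb Ef(\mu+\zeta)\ge ce^{R(\mu)}/\tau-C$. We have $R(\mu_k)\ge c\log p$, and at least $k/2$ of the first $k$ features lie outside $I$. So (5.9) gives
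$$D\ge p^c\sqrt{pM}.\tag{5.10}$$

Next we bound second moments. If $\mu\le1/\tau$, direct integration gives $\mathbb Ef(\mu+\zeta)^2\le C\tau$. For every $\mu\ge0$,
$$\mathbb Ef(\mu+\zeta)^2=\int_0^\infty f(y)^2\{\varphi(y-\mu)-\varphi(y+\mu)\}\,dy+2\int_0^\infty f(y)^2\varphi(y+\mu)\,dy\le\bar f\,\mathbb Ef(\mu+\zeta)+C\tau .$$
Therefore $\sum_{\nu\notin I}\mathbb Ef(\mu_\nu+\zeta)^2\le C\tau(p+\bar fD)\le C\tau\bar fD$.

Let $\tilde w_\nu=f(\mu_\nu+\xi_\nu'e)$ off $I$, and $\tilde w_\nu=0$ on $I$. Since $\bar f/D\le p^{-c}$, inequality (5.6) shows that $sa'\tilde w\sim D$ and $\|\tilde w\|^2\le C\tau\bar fD$. The vectors $w$ and $\tilde w$ differ only on $H\cup I$, which has at most $2M$ members. Consequently $\|w-\tilde w\|^2\le2p$ and $s|a'(w-\tilde w)|\le3\sqrt{pM}$. By (5.10),
$$\frac{(a'w)^2}{\|w\|^2}\ge\frac{cD}{\gamma\tau\bar f}\ge p^cx .$$
It follows that $(a'w)b_k\ge p^c\|w\|n^{-1/2}$, which dominates the error in (5.8). More than $j$ features outside $H$ have $b_\nu\ge b_k$. So the $j$ features selected from $y^+$ all have $\mu_\nu\ge\mu_k/2\ge c\tau$, and their energy exceeds $x$. ∎

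By Lemma 5.1, $n^{-1/2}\le x_t\le2\lambda^2$. So the stopping rule in step 1 applies at some $t=O(\ell\log p)$, which is less than $T$. Proposition 5.1 then forces $(1+4\eta)x_{t-1}>x^*$. Finally, $V(v_t)\sim E(H_t)\ge(1-o(1))x_{t-1}$. This proves Theorem 3.2. ∎

### 5.3. Proof of Theorem 4.1

We may assume $x<\lambda^2$. Use $M,\gamma,\tau$ at this level, so that $M\ge p^c$. In this subsection, put $\mu_k=\sqrt\gamma\,b_k$ and $\bar\mu_k=(1+\varepsilon/4)\mu_k$. Call the ranks with $E_k\le x$ the *head*, and the other ranks with $b_k>0$ the *tail*. Sums and maxima over $k$ run over the tail.

**Lemma 5.3.** *We have $\max\bar\mu_k\le\tau$ and $\sum_k(\mu_k^2\wedge1)e^{R(\bar\mu_k)}\le p^{-c}\sqrt{pM}$.*

*Proof.* With $\rho_k=\rho(M,k)$, the assumption on $\Gamma$ gives $\bar\mu_k\le(1-\varepsilon/4)\sqrt{\rho_k}\le\tau$. Ranks with $\rho_k\le(\delta/2)\log p$ contribute at most $p^{\delta/4}\gamma\lambda^2$, which is small enough by (5.2). For the other ranks, (5.1) gives
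$$R(\bar\mu_k)\le\Lambda/2-\log(k/M)-\varepsilon^2\rho_k/64 .$$
So the $k$th term is at most $p^{-c}\sqrt{pM}/k$. Now sum over $k$. ∎

An estimator can be symmetrized by a random signed permutation. We may therefore use any prior on $\mathcal O(b)$. Fix the head on a set $H$, and give the tail independent uniform signs and uniformly random positions in $H^c$. Write $\theta=a_{H^c}$. Steps 1–3 reveal information until the rest of the data is a centered spiked matrix. Step 4 generates that matrix from a graph.

*Step 1: reveal the head.* Given $X_H$, the factor has law $N(\bar g,\omega_0I)$, where $\omega_0=1/(1+E(H))$ and $\bar g=\omega_0X_Ha_H$. Rotate the rows so that $\bar g$ lies along the first coordinate. The columns in $H^c$ then consist of a first row $y=s\theta+z$ and of $n-1$ further rows
$$g\theta'+Z,\qquad g\text{ having law }N(0,\omega_0I_{n-1}).\tag{5.11}$$
Given $X_H$, the variables $s,z,g,Z,\theta$ are independent. Since $E(H)\le x$, we have $|s|\le(1+\varepsilon/4)\sqrt\gamma$ w.h.p. Reveal $X_H$, $s$ and $y$.

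*Step 2: hide each loading among similar null features.* Sort the positions by $|y_\nu|$ into the bins $[i/\tau,(i+1)/\tau)$, for integers $0\le i\le\tau^2$, and one overflow bin. Let $t_k$ be the left endpoint of the bin that contains loading $k$, with $t_k=\tau$ for the overflow bin. Define
$$D_k=\big\lceil\sqrt{p/M}\,e^{-t_k^2/4}(\mu_k^2\wedge1)\big\rceil,\qquad\Xi=\sum_k(\mu_k^2\wedge1)e^{t_k^2/4}.$$
In the overflow bin, $D_k=1$. Integration against the normal density gives $\mathbb E(e^{t_k^2/4}\mid s)\le C\tau e^{R(\bar\mu_k)}$. By Lemma 5.3 and Markov's inequality, $\Xi\le p^{-c}\sqrt{pM}$ w.h.p.

We give loading $k$ a set of $D_k-1$ null positions from its own bin. In the bin with left endpoint $t$, the total demand is at most
$$\sqrt{p/M}\,e^{-t^2/2}\,\Xi\le p^{1-c}e^{-t^2/2}.$$
There are at least $p/2$ null positions, and $pe^{-t^2/2}\ge M\ge p^c$. So w.h.p. every such bin holds at least $cpe^{-t^2/2}/\tau$ of them, which exceeds the demand. Choose disjoint sets of the required sizes uniformly at random. Let $G_k$ be the set for loading $k$ together with its true position, and reveal all the $G_k$.

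Any arrangement that puts each loading $k$ somewhere in $G_k$ produces the same bins, and the same number of null positions in each bin. It therefore gives the revealed sets the same probability. Since $\|\theta\|$ is fixed, the posterior weight of such an arrangement is proportional to $\exp(s\theta'y)$. Thus the blocks $\theta_{G_k}$ are independent under the posterior, and each has one nonzero entry $\pm b_k$. Since $|s|b_k\le\tau$ and bins have width $1/\tau$, each position in $G_k$ has probability at most $e/D_k$.

Let $m_0$ be the posterior mean of $\theta$. The conditional mean of the sign at position $\nu$ is $\tanh(sb_ky_\nu)$, and $\max|y_\nu|\le C\sqrt{\log p}$ w.h.p. Using $\mu_k^4\le\tau^4(\mu_k^2\wedge1)^2$, we get
$$\sum_k\frac{b_k^4}{D_k}\le\frac{\tau^4}{\gamma^2}\sqrt{\frac Mp}\;\Xi,\qquad\|m_0\|^2\le C\gamma\log p\sum_k\frac{b_k^4}{D_k}.$$
Now $M/\gamma^2=(1+x)/n$ and $b_k^2\le\tau^2/\gamma$. So for a fixed $\beta\in(0,1)$, w.h.p.,
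$$\max\Big\{n\sum_k\frac{b_k^4}{D_k},\ \ \sqrt n\max b_k^2,\ \ \frac{\|m_0\|^2}x,\ \ n\|m_0\|^2\max b_k^2\Big\}\le p^{-\beta}.\tag{5.12}$$

*Step 3: remove the posterior mean.* The term $gm_0'$ may be easy to detect, so it cannot be discarded. We remove it by alternately revealing noisy observations of $g$ and $\theta$, in the spirit of stochastic localization [16].

Fix a large integer $i_0$ and let $\sigma^2=1/(2i_0+1)$. Write the noise in (5.11) as $\sigma$ times the sum of independent standard Gaussian matrices $W$ and $W_i,W_i^*$, $0\le i<i_0$. Start from $g_0=0$ and $d_0=m_0$. In round $i$, first reveal
$$Y_i=(g-g_i)d_i'+\sigma W_i .$$
Let $g_{i+1}$ be the new posterior mean of $g$, and put $h_i=g_{i+1}-g_i$. Then reveal
$$Y_i^*=h_i(\theta-m_i)'+\sigma W_i^* .$$
Let $m_{i+1}$ be the new posterior mean of $\theta$, and put $d_{i+1}=m_{i+1}-m_i$. With $m=m_{i_0}$ and $\tilde g=g-g_{i_0}$, the sum telescopes:
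$$g\theta'+Z=\sum_{i<i_0}(Y_i+Y_i^*)+\tilde g\,d_{i_0}'+Y,\qquad Y=\tilde g(\theta-m)'+\sigma W.\tag{5.13}$$

Each observation involves only one of $g$ and $\theta$, so they remain independent under the posterior. The law of $g$ remains normal with covariance $\omega_iI$, where $\omega_{i+1}^{-1}=\omega_i^{-1}+\|d_i\|^2/\sigma^2$. The increment $h_i$ is conditionally $N(0,(\omega_i-\omega_{i+1})I)$. Hence $\|h_i\|^2\le Cn\|d_i\|^2$ w.h.p.

Observing $Y_i^*$ multiplies the posterior weight of a candidate $\vartheta$ by a factor proportional to $\exp(\vartheta'\zeta_i)$, where
$$\zeta_i=\sigma^{-2}\|h_i\|^2\theta+\sigma^{-1}(W_i^*)'h_i .$$
This preserves the independence of the blocks. Suppose that $\|d_i\|\le\|m_0\|$. By (5.12), w.h.p. $\|\zeta_i\|_\infty\le C\|h_i\|\sqrt{\log p}$ and $\|\zeta_i\|_\infty\max b_k=o(1)$. Each probability in block $k$ then changes by a factor $1+O(b_k\|\zeta_i\|_\infty)$. Each coordinate of the block mean therefore changes by $O(b_k^2\|\zeta_i\|_\infty/D_k)$, so
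$$\|d_{i+1}\|^2\le C\|\zeta_i\|_\infty^2\sum_kb_k^4/D_k\le p^{-\beta/2}\|d_i\|^2 .$$
By induction, for $i_0>2/(\beta\delta)$ and w.h.p., we have
$$n\|d_{i_0}\|^2=o(1),\qquad\|m\|^2=o(x),\qquad c\le\omega:=\omega_{i_0}\le1,$$
and each position in $G_k$ has posterior probability at most $3/D_k$.

The noise $\sigma W$ has not been revealed. So deleting $\tilde gd_{i_0}'$ from (5.13) changes the conditional joint law of $\theta$ and the data by $o(1)$ in total variation.

Suppose now that $\mathbb P\{V(\tilde q)>(1+\varepsilon)x\}\ge c$ along a subsequence. By averaging, we can fix values of everything revealed so that all the bounds above hold and the conditional success probability is at least $c/2$. These values serve as advice. Given $Y$, we can rebuild the data through (5.13), run $\tilde q$, and return $u=\tilde q_{H^c}$. Since $\|a_H\|^2\le x$ and $\|m\|^2=o(x)$, we obtain
$$\|u\|\le1,\qquad\{(\theta-m)'u\}^2\ge cx\tag{5.14}$$
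with probability bounded away from zero.

*Step 4: generate $Y$ from a graph.* We use the Gaussianization of [8, 23], followed by multiplication with a random matrix of small norm as in [7, 9]. Here the columns of that matrix are drawn from the posterior.

Let $\Delta=n^{-1/2}p^{-\beta/4}$. Sort the tail by decreasing $b_k^2/D_k$. Cut it into consecutive bundles of energy in $[\Delta,2\Delta]$, the last one possibly smaller. Let $\varsigma_l$ be the largest value of $b_k^2/D_k$ in bundle $l$, and put $B_l=\lceil\Delta/\varsigma_l\rceil\wedge p^2$. The ordering gives $\varsigma_{l+1}\le\Delta^{-1}\sum_{k\in\text{bundle }l}b_k^4/D_k$. So by (5.12),
$$\sum_l\frac1{B_l}\le\frac1p+\frac{\max b_k^2}\Delta+\frac1{\Delta^2}\sum_k\frac{b_k^4}{D_k}\le3p^{-\beta/2}.$$

Take a graph whose column parts have sizes $B_l$. Give it $N=2(n-1)$ rows, divided as evenly as possible into $K=\lceil n\Delta\log^5p\rceil$ parts. Since $K^2/N\le p^{-c}$, Hypothesis PC applies to this graph.

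For each column vertex in part $l$, draw an independent posterior copy of $\theta-m$, and set it to zero outside the blocks of bundle $l$. Collect these vectors as the columns of a matrix $\Theta$. Each has squared norm at most $8\Delta$, and covariance at most $3\varsigma_lI$.

The matrix Chernoff inequality [26] concerns independent positive semidefinite $p\times p$ matrices of norm at most $R_0$, whose means sum to norm at most $\mu$. It states that their sum has norm above $t\ge\mu$ with probability at most $p(e\mu/t)^{t/R_0}$. Apply it in each bundle with $R_0=8\Delta$ and $\mu=6\Delta$. Different bundles have disjoint supports, so $\|\Theta\|^2\le\Delta\log^2p$ w.h.p.

Put $\mu_*=1/\log p$. Replace each edge by a draw from $N(\mu_*,1)$. Replace each nonedge by a draw from the density proportional to $\{2\varphi(y)-\varphi(y-\mu_*)\}_+$, using rejection sampling. The negative part of the function in braces has mass at most $e^{-c\log^2p}$. Up to a total variation error of this form, the resulting matrix $G$ is standard Gaussian under the null. Under the alternative it has the additional mean $\mu_*\mathbf 1_{\mathcal R}\mathbf 1_{\mathcal C}'$, where $\mathcal R$ and $\mathcal C$ are the planted rows and columns.

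Draw a Haar orthogonal matrix $O$, and a number $\varrho>0$ such that $\varrho^2/\omega$ has law $\chi^2_N$. Form
$$\bar Y=\frac{\varrho}{\mu_*\sqrt K}\,OG\Theta'+\bar W,$$
where $\bar W$ has independent centered normal rows with covariance $\sigma^2I-\varrho^2\Theta\Theta'/(\mu_*^2K)$. By the choice of $K$, this matrix is positive semidefinite w.h.p. If it is not, we accept the null.

Under the null, $\bar Y$ has independent $N(0,\sigma^2)$ entries. Under the alternative it has, in addition, the term
$$(\varrho\,O\mathbf 1_{\mathcal R}/\sqrt K)(\Theta\mathbf 1_{\mathcal C})'.$$
The first factor has law $N(0,\omega I_N)$. The second is independent of it and has the law of $\theta-m$, because $\mathcal C$ picks one copy from each bundle. So, up to $o(1)$ in total variation, the two halves of $\bar Y$ are copies of $Y$ that are independent given $\theta$.

Compute $u$ from the first half. Reject the null if the second half $\bar Y_2$ satisfies
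$$\|\bar Y_2u\|^2>\sigma^2\|u\|^2(n-1+\sqrt n\log p).$$
The type I error is at most $e^{-c\log^2p}$. Under the alternative, the entries of $\bar Y_2u$ are conditionally independent and normal, with variance $\sigma^2\|u\|^2+\omega\{(\theta-m)'u\}^2$. Since $x\ge n^{-1/2+\varepsilon}$, the test rejects w.h.p. on the event (5.14). This contradicts Hypothesis PC. ∎

### 5.4. Proof of Theorem 3.3

Put $A=n\lambda^4$ and $K=\lceil A/\sqrt{\Lambda_*}\rceil$. Let $J$ hold the $K$ largest loadings of $a$. Since $\psi(x)\le x^2/4$ and $F_\alpha(0)=0$, we have $k_\alpha\le A/\Lambda_*$ for $\alpha\ge1/2$. For $i\le A/\Lambda_*$ we also have $\binom pi\le e^{i\Lambda_*+o(A)}$.

The likelihood ratio of a loading vector $\vartheta$ against pure noise is
$$\mathcal L(\vartheta)=(1+\|\vartheta\|^2)^{-n/2}\exp\Big\{\frac{\|X\vartheta\|^2}{2(1+\|\vartheta\|^2)}\Big\}.$$

**Lemma 5.4.** *W.h.p. the following holds for all $\|\vartheta\|\le\lambda$ and all $x,\zeta\in[0,\lambda^2]$. If $|a'\vartheta|\le\|\vartheta_J\|\sqrt x+\zeta$, then*
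$$\log\mathbb E\{\mathcal L(\vartheta)\mid a,g,Z_J\}\le n\psi(x)+Cn\lambda^2\zeta+o(A).$$

*Proof.* Let $t=\|\vartheta_J\|^2$. Integrating over $Z_{J^c}$ shows that the left side equals
$$\frac{\|(a'\vartheta)g+Z_J\vartheta_J\|^2}{2(1+t)}-\frac n2\log(1+t).$$
By (5.4) and $\sqrt{K/n}=o(\lambda^2)$, the squared norm is at most $n\{(a'\vartheta)^2+t\}+o(A)$. Also $(a'\vartheta)^2\le tx+3\lambda^2\zeta$. Finally, $t(1+x)/(1+t)-\log(1+t)$ is largest at $t=x$, where it equals $2\psi(x)$. ∎

For each support of size $k\le A/\Lambda_*$, fix a $1/\Lambda_*$-net of its unit sphere with $e^{o(A)}$ points.

*Part 1.* Let $k=k_{1+\varepsilon}$, which we may assume positive. Consider the sets formed by $J$ and $i\le k$ other features. By (5.4) and a union bound, w.h.p. the restriction of $S-\Sigma$ to every such set has norm at most
$$C\sqrt{(K+i\log p)/n}=O(\lambda^2).\tag{5.15}$$

Let $u$ be a net point whose support has $i$ members outside $J$. Lemma 5.4 applies to $\vartheta=\sqrt{E_k}\,u$, with $x=E_{k-i}$ and $\zeta=\lambda^2\sqrt{k/K}=o(\lambda^2)$. There are at most $e^{i\Lambda_*+o(A)}$ such points. So by Markov's inequality, w.h.p. they all satisfy
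$$\log\mathcal L(\sqrt{E_k}\,u)\le n\psi(E_{k-i})+i\Lambda_*+o(A).$$
By (5.15), this extends from the net to $\hat u$.

On the other hand, $\hat u'S\hat u\ge1+E_k-o(\lambda^2)$, so the left side at $\hat u$ is at least $n\psi(E_k)-o(A)$. The definition of $k$ gives $n\psi(E_k)-n\psi(E_{k-i})\ge(1+\varepsilon)i\Lambda_*$. Hence $i\Lambda_*=o(A)$. The bound (5.15) is then $o(\lambda^2)$, and part 1 follows.

*Part 2.* Let $\bar{\mathcal L}$ be the average of $\mathcal L(\vartheta)$ over $\vartheta\in\mathcal O(b)$, and let $F^*=F_1(k_1)\ge0$.

We first bound $\bar{\mathcal L}$ from below. W.h.p. some net point with support size $k_1$ has $u'Su\ge1+E_{k_1}-o(\lambda^2)$. Under pure noise this event has probability at most $e^{-F^*+o(A)}$, because $\mathbb P\{\chi_n^2\ge n(1+x)\}\le e^{-n\psi(x)}$. (If $k_1=0$, use the whole sample space as the event.) A change of measure gives
$$\bar{\mathcal L}\ge e^{F^*-o(A)}\quad\text{w.h.p.}\tag{5.16}$$

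Now fix $a$ and draw $\vartheta$ uniformly from $\mathcal O(b)$. Let $j$ be the number of positions that have rank at most $K$ in both vectors. Each value of $j$ has probability at most $\binom Kj(K/p)^j\le e^{-j\Lambda_*+o(A)}$. These positions contribute at most $\min\{E_j,\|\vartheta_J\|\sqrt{E_j}\}$ to $|a'\vartheta|$.

Put $K_0=\lceil A/\Lambda_*\rceil$. Positions with rank at most $K_0$ in one vector and above $K$ in the other contribute at most $2\lambda^2\sqrt{K_0/K}=o(\lambda^2)$.

Let $\zeta'$ be the contribution of the remaining positions, and put $t=A\Lambda_*^{1/8}/\lambda^2$. Each pair of ranks $(k,k')$ that can occur in $\zeta'$ has $tb_kb_{k'}\le\Lambda_*^{7/8}$. A uniform permutation matches $i$ specified pairs with probability at most $(e/p)^i$. Averaging over the signs and expanding the product therefore gives
$$\log\mathbb Ee^{\pm t\zeta'}\le\frac ep\sum_{(k,k')}\{\cosh(tb_kb_{k'})-1\}\le\frac ep\,t^2\lambda^4e^{\Lambda_*^{7/8}}=o(A).$$
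So $|\zeta'|\le\lambda^2\Lambda_*^{-1/16}$ outside a set of prior mass $\exp\{-A\Lambda_*^{1/16}+o(A)\}$. By Lemma 5.4 with $x=0$ and $\zeta=\lambda^2$, that set contributes at most $e^{-A}$ to $\bar{\mathcal L}$ w.h.p.

Fix $\eta>0$ and let $k=k_{1-\varepsilon}$. Outside the exceptional set, $|a'\vartheta|>E_k+2\eta\lambda^2$ implies $E_j>E_k+\eta\lambda^2$. For such $j$, the inequality $F_{1-\varepsilon}(j)\le F_{1-\varepsilon}(k)$ and the convexity of $\psi$ give
$$F_1(j)\le F_1(k)-\varepsilon n\{\psi(E_j)-\psi(E_k)\}\le F^*-cA .$$
By Lemma 5.4 and Markov's inequality, these $\vartheta$ contribute at most $e^{F^*-cA/2}$ to $\bar{\mathcal L}$ w.h.p. Compare this with (5.16). A posterior draw $\vartheta$ satisfies $|a'\vartheta|\le E_k+2\eta\lambda^2$ w.h.p., for every $\eta>0$.

Given $X$, the vectors $a$ and $\vartheta$ are independent and identically distributed. Therefore
$$\mathbb EV(\tilde q)\le\mathbb E\|\mathbb E(aa'\mid X)\|_{\rm F}\le\{\mathbb E(a'\vartheta)^2\}^{1/2}\le E_k+o(\lambda^2).\qquad∎$$

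### 5.5. Remaining proofs

*Proof of Theorem 3.1.* Let $k$ be the least rank with $E_k>x$. For $x\ge x_0$ we have $\rho\le C\log p$. If $k=1$, then $\Gamma(x)\ge c\sqrt n\,b_1^2/\log^5p\to\infty$, because $\sqrt n\,b_1^2\ge cd^{2/r-1/2}$. If $k\ge2$, then $x\ge E_k/2$. This gives $\Gamma(x)\ge c(k/d)^{1-4/r}$, which exceeds $2$ when $k/d$ is small.

When $z=k/d$ is bounded away from zero, we have
$$x\sim\lambda^2z^{1-2/r},\qquad b_k^2\sim(1-2/r)\lambda^2z^{-2/r}/d,\qquad\rho\sim2\log(p/n).$$
So the $k$th ratio in (3.2) approaches the ratio of the two sides of the equation defining $z_*$. That ratio decreases in $z$. Theorem 3.2 thus applies up to any fixed level below $\lambda^2z_*^{1-2/r}$.

In the other direction, $F_\alpha(\lfloor zd\rfloor)/n$ converges uniformly on $[0,1]$ to $\psi(\lambda^2z^{1-2/r})-\alpha z/\bar n$. This function is strictly concave, and its maximizer tends to $z_*$ as $\alpha\to1$. Theorem 3.3(2) gives the matching lower bound on the risk. ∎

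*Proof of Corollary 4.1.* We have $b_{d_2}^2\sim\lambda^2/d_2$ and $E_{d_1}\sim d_1b_{d_2}^2/(1-2/r)$. Put $G=n\lambda^4d_1/\{(1-2/r)d_2^2\log p\}$. Suppose that $n\sim tn_{\rm c}$ and $x\sim z^{1-2/r}E_{d_1}$ with $0<z\le1$. Then $M(x)=p^{\beta_1+o(1)}$. The maximum in (3.2) is attained asymptotically at the first admissible rank or at rank $d_2$, so
$$\Gamma(x)\sim G\max\Big\{\frac{z^{1-4/r}}{2-2\beta_1},\ \frac{z^{1-2/r}}{\rho_0}\Big\}.$$
This is smallest at $z^{2/r}=\rho_0/(2-2\beta_1)$, where it tends to $t$. That level is $o(\lambda^2)$ and exceeds $n^{-1/2+c}$. So Theorem 4.1 applies when $t<1$.

Let $t>1$. Levels $x=o(E_{d_1})$ are handled as in the previous proof, with $d_1$ in place of $d$. For $E_{d_1}\le x<\lambda^2$, rank $d_2$ gives $\Gamma(x)\ge t-o(1)$. To see this, use $\rho\sim\rho_0\log p$ while $x/E_{d_1}$ is bounded, and $\rho\le2\log p$ afterwards. Theorem 3.2 now completes part 1.

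If $n\sim tn_{\rm s}$, then $F_\alpha(\lfloor zd_2\rfloor)/n$ converges uniformly to $\psi(\lambda^2z)-\alpha z\psi(\lambda^2)/t$. This convex function has its unique maximum on $[0,1]$ at $1$ if $\alpha<t$, and at $0$ if $\alpha>t$. Theorem 3.3 gives part 2. ∎

*Proof of Lemma 4.1.* We unfold the hypergraph, as in [7], but at several orders at once. Let $c$ be the constant in Hypothesis PC. Put $B=\lceil n^{c/2}\rceil$ and $K=\lfloor B/\log n\rfloor$. Say that a part of the bipartite graph has level $j$ if its size lies in $[B^j,B^{j+1})$. All levels lie between $1$ and a constant $j_0$. The number of parts of level $j$ is at most $B^{j+1}n^{-c}\le K^j$.

Take a hypergraph of order $2j_0$ with $2j_0(K+1)$ parts of size $B$. Its clique is below the square-root size, since $K=o(B)$. Arrange its parts in $2j_0$ groups of $K+1$, with $j_0$ groups for each side of the bipartite graph. In each group, reserve one part and guess its clique vertex.

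To each bipartite part of level $j$, assign its own $j$-tuple of unreserved parts, one from each of the first $j$ groups on its side. Its vertices are the $B^j$ corresponding tuples of vertices, completed by the guesses in the other $j_0-j$ groups. Join a row and a column if their union is a hyperedge. Distinct pairs use distinct hyperedges. Pad each part to its required size with vertices whose edges are fresh coin flips, and shuffle each part independently.

The null is mapped to the null for every guess. The alternative is mapped to the alternative for the correct guess. Given a test that violates Hypothesis PC, run it for all $B^{2j_0}$ guesses and reject if any run rejects. The type I error tends to zero and the power does not. This contradicts the conjecture. ∎
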